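\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
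\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Skewness and Kurtosis\\ in Ultrahigh Dimensional Interaction Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interactions in a quadratic regression can be estimated without any knowledge of the main effects if the covariates have the third and fourth moments of a normal vector. This is the basis of the penalized interaction estimate of Wang, Jiang and Zhu. We remove both moment conditions and find the minimax entrywise error as a function of the skewness and kurtosis of the covariates, the numbers of main effects and of interactions, and the largest number of interactions per covariate. One polynomial-time estimate attains this rate without knowing any of these five quantities. It needs no heredity, no irrepresentability and no sparsity of an inverse covariance matrix. In the setting of Wang, Jiang and Zhu its error is of order $\{\log(p)/n\}^{1/2}$, whereas their bound is at best $n^{-1/3}\{\log(p)\}^{1/2}$. The two moment conditions turn out to have different roles. Kurtosis costs nothing under their sparsity assumption. Skewness combined with dense main effects produces an error that no method can remove in ultrahigh dimension, even when there is only one interaction.
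\end{abstract}

\noindent\textit{AMS subject classifications:} 62J07, 62C20, 62H12.\\
\textit{Keywords:} Dense main effects; interaction estimation; minimax rate; quadratic regression; support recovery.

\section{INTRODUCTION}

An outcome may depend weakly on a great many features while only a few pairs of them interact. Genetic association studies are a familiar example, and the features in such studies are far from normal. If the main effects are too numerous to be estimated, one would like to treat them as noise and estimate the interactions directly. Whether this can be done depends on how the products of the features are correlated with the features and with one another, that is, on third and fourth moments. This paper determines that dependence up to constant factors.

\subsection{Interaction Estimation and Entrywise Accuracy}

Earlier work falls into three groups. Methods in the first group assume heredity, so that interactions can be located through main effects \cite{BTT,HZ}. Methods in the second group regress the response on all covariates and their products, as the all-pairs-LASSO does. Euclidean and prediction error bounds for sparse interaction models are given in \cite{ZL,YY}, and \cite{KC} analyzes the LASSO under sub-Weibull tails and misspecification. Methods in the third group estimate the principal Hessian matrix of Li \cite{Li} and need neither heredity nor sparse main effects. They were proposed by Wang, Jiang and Zhu \cite{WJZ} and by Tang, Fang and Dong \cite{TFD}, and they rely on moment conditions modeled on the normal distribution.

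Selecting interactions calls for entrywise accuracy. In linear regression this is usually obtained by debiasing \cite{ZZ,GBRD,JM}. For a normal design with unknown covariance and $m$ nonzero coefficients, Cai and Guo \cite{CG} showed that the optimal length of a confidence interval for one coefficient is of order $n^{-1/2}+m\log(p)/n$. Ren, Sun, Zhang and Zhou \cite{RSZZ} obtained a similar rate for precision matrices, with $m$ the maximal degree. Bradic, Fan and Zhu \cite{BFZ} showed that, for dense coefficients, the difficulty is governed by the correlation between the feature of interest and the others. For designs with independent entries, Chen, Li, Tian and Zhu \cite{CLTZ} obtain entrywise recovery from about $m\log(p)$ observations. Products of correlated covariates do not form such a design.

\subsection{Moment Conditions and Dense Main Effects}

Let $\x=(X_1,\ldots,X_p)\T$ have mean $\mathbf u$ and covariance $\Sig$, and put $\tilde\x=\x-\mathbf u$. We observe $n$ independent copies of $(\x,Y)$, where
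\begin{equation}\label{model}
\E(Y\mid\x)=\alpha_0+\tilde\x\T\bb+\tilde\x\T\Om\tilde\x
\end{equation}
and $\Om$ is symmetric with support $\cS$. Suppose that $\bb$ has at most $k$ nonzero entries and that $\Om$ has at most $s$, with at most $d$ in each row. The choice $k=p$ leaves the main effects unrestricted. Throughout,
\[
\lambda=\{\log(p)/n\}^{1/2},\qquad a_m=\min(1,m^{1/2}\lambda).
\]

The penalized interaction estimate (PIE) of \cite{WJZ} rests on the identity
\begin{equation}\label{identity}
\Lam=2\Sig\Om\Sig,\qquad\text{where }\Lam=\E\{(Y-\E Y)\tilde\x\tilde\x\T\}.
\end{equation}
Their Proposition 1 derives it for a linear transformation of i.i.d.\ factors with third moment zero and fourth moment three. (We use the numbering of the arXiv version.) The last requirement may be traded for the absence of squared factors from the regression function.

Their Theorem 1 uses \eqref{identity} together with sub-Gaussian covariates, a well-conditioned $\Sig$, the bound $\E\exp(c|Y|^\alpha)\le C$ for some $0<\alpha\le2$, an irrepresentability condition, and $s\lambda\to0$. It shows that, with probability $1-O(p^{-1})$, PIE selects no false interaction and has entrywise error of order at most
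\begin{equation}\label{old}
M\{n^{-\alpha/(\alpha+1)}\log(p)\}^{1/2}.
\end{equation}
Here $M$ is the largest absolute row sum of $\{(\Sig\otimes\Sig)_{\cS,\cS}\}^{-1}$. If \eqref{identity} fails, PIE aims at the wrong matrix. The all-pairs regression has the right target, but it cannot estimate all its coefficients when $\bb$ is dense. It is therefore natural to ask what accuracy is possible when neither approach applies.

\subsection{Our Contributions}

Let $\gamma_3$ and $\gamma_4\ge\gamma_3^2$ bound the operator norms of the third and fourth cumulants of $\x$, which are defined in Section 2.1. We prove that the minimax entrywise error, in units of the scale of $Y$, is of order
\begin{equation}\label{rate}
r_n=\lambda+a_d^2+\min(a_d,s^{1/2}\lambda^2)
+\underbrace{a_k\min(\gamma_3,a_k)}_{\text{skewness}}
+\underbrace{a_s\min(\gamma_4,a_s)}_{\text{kurtosis}} .
\end{equation}
\begin{enumerate}
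\item We construct an estimate that attains \eqref{rate} simultaneously for all $(k,s,d,\gamma_3,\gamma_4)$. It needs four moments of the response and of quadratic forms in the covariates, and both $k$ and $s$ may exceed $n$. In the setting of \cite{WJZ}, we replace \eqref{old} by $\lambda$ and remove the factor $M$, the irrepresentability condition and the condition on kurtosis.
\item We prove that each of the five terms in \eqref{rate} is unavoidable in ultrahigh dimension. With unrestricted main effects, uniform consistency requires $\gamma_3\to0$, and the rate $\lambda$ requires $\gamma_3=O(\lambda)$. With $\gamma_4$ of constant order, the rate $\lambda$ requires $s\lambda=O(1)$. With $\gamma_3=\gamma_4=0$, consistency is possible exactly when $d\lambda^2\to0$, however large $s$ is.
\end{enumerate}

Section 2 develops the estimate, states the two bounds and compares them with existing ones. Section 3 discusses their limitations. The proofs are in the Appendix.

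\section{THE ESTIMATION PROCEDURE}

\subsection{The Rationale}

Let $\HH$ be the space of pairs $U=(U_1,U_2)=(\mathbf b,\B)$, with $\mathbf b\in\mathbb R^p$ and $\B$ a symmetric $p\times p$ matrix. Its inner product is $\mathbf b\T\mathbf b'+\tr(\B\B')$. We use the orthonormal coordinates $b_j$, $B_{jj}$ and $2^{1/2}B_{jl}$ $(j<l)$, of which there are at most $p^2$ when $p\ge3$. We write $|\cdot|_q$ for the $\ell_q$ norm of a coordinate vector and $|\cdot|_0$ for its number of nonzero entries. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_F$ is the Frobenius norm, and $\sym(\B)=(\B+\B\T)/2$. Operator norms are written $\|\cdot\|$.

Put $\theta=(\bb,\Om)$ and $\phi=(\tilde\x,\tilde\x\tilde\x\T-\Sig)$. The third and fourth cumulants of $\x$ act as the operators
\[
\cT\mathbf b=\E\{(\mathbf b\T\tilde\x)\tilde\x\tilde\x\T\},\qquad
\cK\B=\cov(\tilde\x\T\B\tilde\x,\ \tilde\x\tilde\x\T)-2\Sig\B\Sig .
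\]
With $\cT^*$ the adjoint of $\cT$, the covariance operator of $\phi$ is
\begin{equation}\label{G}
\cG(\mathbf b,\B)=(\Sig\mathbf b+\cT^*\B,\ \cT\mathbf b+2\Sig\B\Sig+\cK\B).
\end{equation}
Model \eqref{model} gives $\cov(\phi,Y)=\cG\theta$. Hence $\Lam=2\Sig\Om\Sig+\cT\bb+\cK\Om$, and \eqref{identity} says that the last two terms cancel. In the factor model these operators are easy to control.

\begin{prop}\label{prop1}
Let $\x=\Gam\mathbf z+\mathbf u$, where the eigenvalues of $\Gam\Gam\T$ lie in $[c^{-1},c]$. Let the entries of $\mathbf z$ be i.i.d.\ copies of a variable $Z$ that has mean zero, variance one and a finite eighth moment, and is not supported on two points. There is a constant $c_0$, depending only on $c$ and the law of $Z$, such that the eigenvalues of $\cG$ lie in $[c_0^{-1},c_0]$ and $\|\langle U,\phi\rangle\|_{L_4}\le c_0|U|_2$ for all $U\in\HH$. Moreover,
\[
\|\cT\|\le c^{3/2}|\E Z^3|,\qquad \|\cK\|\le c^2|\E Z^4-3| .
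\]
The $L_4$ bound also holds for two-point laws.
\end{prop}

Let $E_{jl}=(\mathbf 0,\sym(\e_j\e_l\T))$, so that $\Omega_{jl}=\langle E_{jl},\theta\rangle$. For a fixed pilot $\check\theta=(\check\bb,\check\Om)$ and a fixed direction $R\in\HH$, the usual debiasing identity reads
\[
\check\Omega_{jl}+\cov(\langle R,\phi\rangle,\ Y-\langle\check\theta,\phi\rangle)-\Omega_{jl}
=\langle\cG R-E_{jl},\ \theta-\check\theta\rangle .
\]
The ideal direction $\cG^{-1}E_{jl}$ may be dense, and we do not try to estimate it. We only make the residual $\cG R-E_{jl}$ small.

We start from the product form that would be appropriate for normal covariates. We then correct its linear part, its quadratic part, and finally both parts. Each correction is nearly as short as the method allows. Up to terms of order $\lambda$, the three lengths are at most of order $\gamma_3$, $\gamma_4$ and $\gamma_3\gamma_4$. The residual due to non-normality is therefore small both entrywise and in Euclidean norm. These two bounds produce the minima in the last two terms of \eqref{rate}.

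\subsection{Interaction Estimation}

The procedure uses two bounds $c_0\ge2$ and $\tau>0$, specified in Section 2.4. We describe it for $\tau=1$. In general, divide $Y$ by $\tau$ and multiply the output by $\tau$.

Split the sample into eight folds, each containing $N=\lfloor n/32\rfloor$ disjoint quadruples of observations. From a quadruple $(\x_i,Y_i)$, $i=1,\ldots,4$, form
\begin{gather*}
\bS=\tfrac12(\x_1-\x_2)(\x_1-\x_2)\T,\qquad \bS'=\tfrac12(\x_3-\x_4)(\x_3-\x_4)\T,\\
\psi_i=2^{-1/2}\big(\x_1-\x_2,\ (\x_1-\x_i)(\x_1-\x_i)\T-(\x_2-\x_i)(\x_2-\x_i)\T\big),\quad i=3,4,\\
\widehat\cG U=\psi_3\langle\psi_4,U\rangle,\qquad W(U)=2^{-1/2}(Y_1-Y_2)\psi_3-\widehat\cG U .
\end{gather*}
These statistics do not involve $\mathbf u$. By Lemma \ref{moments} in the Appendix, $\E\widehat\cG U=\cG U$ and $\E W(U)=\cG(\theta-U)$.

A \emph{score} is a random affine map $g$ computed from one quadruple. Section 2.3 gives two routines that use one fold to solve $\E g(\bv)=\mathbf 0$ approximately. \textsc{Shrink} returns a sparse solution. \textsc{Balance} returns a short solution whose population residual is entrywise small. The steps below use the folds in order.

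\begin{enumerate}
\item[Step 1.] Apply \textsc{Shrink} to $U\mapsto-W(U)$ to obtain $(\bar\bb,\bar\Om)$.
\item[Step 2.] Apply \textsc{Shrink} to $\mathbf b\mapsto-W(\mathbf b,\bar\Om)_1$ and to $\B\mapsto-W(\bar\bb,\B)_2$. The two outputs form the pilot $\check\theta=(\check\bb,\check\Om)$.
\item[Step 3.] For each $l$, apply \textsc{Balance} to $\bv\mapsto\bS\bv-\e_l$ to obtain $\m_l$.
\item[Step 4.] For each $l$, obtain an estimate $\w_l$ of the column $\Om\e_l$ by applying \textsc{Shrink} to
\[
\bv\mapsto\bS\bv-\{\bS\check\Om\bS'+W(\check\theta)_2/2\}\m_l .
\]
\item[Step 5.] (Three folds.) Let $P_1$ and $P_2$ project $\HH$ onto its two components, and let $P_3$ be the identity. For each pair $j\le l$, put $R^0=(\mathbf 0,\sym(\m_j\m_l\T)/2)$. For $i=1,2,3$, obtain $U^i$ by applying \textsc{Balance}, on the range of $P_i$, to
\[
U\mapsto P_i\{\widehat\cG(R^{i-1}+U)-E_{jl}\},
\]
and set $R^i=R^{i-1}+U^i$.
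\item[Step 6.] Let $\widetilde\Omega_{jl}=\widetilde\Omega_{lj}$ be the median of means, over the last fold, of
\begin{equation}\label{final}
\check\Omega_{jl}+\langle R^3,W(\check\theta)\rangle
-(\bS\m_j-\e_j)\T(\w_l-\check\Om\e_l)-(\bS\m_l-\e_l)\T(\w_j-\check\Om\e_j).
\end{equation}
\end{enumerate}

A median of means always uses $n_b=\lceil48\log p\rceil$ blocks of equal size and is taken coordinatewise. For a threshold $t$, the sparse estimate $\widehat\Om$ keeps the entries of $\widetilde\Om$ that exceed $t$ in absolute value and sets the others to zero. Its support is $\widehat\cS$.

We also consider a \emph{reduced procedure}. It omits Steps 1, 2 and 5 and takes $\check\theta=0$ and $R^3=R^0$.

\subsection{Implementation}

We assume here that $p\ge3$ and $C_0\log p\le n\le e^p$, with $C_0$ large enough in terms of $c_0$. A score in dimension at most $p^2$ is called \emph{regular with constant} $V\ge1$ if
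\[
\E g(\bv)=\A\bv-\y,\qquad \max_i\E\{g(\bv)_i^2\}\le V^2(1+|\bv|_2)^2\quad\text{for all }\bv,
\]
where $\A$ is symmetric with eigenvalues in $[c_0^{-1},c_0]$. Each routine has one tuning constant $L$.

\medskip\noindent\textbf{Algorithm 1} (\textsc{Shrink}).
Put $q=1-c_0^{-2}$, $\ell=(1-q)N/n_b$ and $\ell_j=\lfloor q^{j-1}\ell\rfloor$. Let $T$ be the last $j$ with $\ell_j\ge1$. Take disjoint batches of $n_b\ell_j$ quadruples, $j\le T$, from the fold. Starting at $\bv_{T+1}=\mathbf 0$, compute for $j=T,\ldots,1$
\[
\bv_j=\Pi\,\soft(\bv_{j+1}-\widehat g_j/c_0,\ t_j),\qquad t_j=L\lambda q^{-(j-1)/2}.
\]
Here $\widehat g_j$ is the median of means of $g(\bv_{j+1})$ on batch $j$, $\soft$ is coordinatewise soft thresholding, and $\Pi$ projects onto the Euclidean ball of radius $c_0$. Return $\widehat\bv=\bv_1$.

\medskip\noindent\textbf{Algorithm 2} (\textsc{Balance}).
Let $g_1,\ldots,g_N$ be the copies of the score in the fold. For each radius $\rho\in\{\lambda,2\lambda,4\lambda,\ldots\}$ with $\rho\le L$, start at $\mathbf c_0=\mathbf 0$ and compute for $i=1,\ldots,N$
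\[
\bv_i=-\rho\,\frac{\sinh(\mathbf c_{i-1})}{|\sinh(\mathbf c_{i-1})|_2},\qquad
\mathbf c_i=\mathbf c_{i-1}+\clip\{\lambda g_i(\bv_i)\}.
\]
Here $\clip$ truncates to $[-1,1]$, both functions act coordinatewise, and $\mathbf 0/0=\mathbf 0$. Accept $\rho$ if $|\mathbf c_N|_\infty\le L\log p$. Return $\bar\bv=N^{-1}\sum_i\bv_i$ for the smallest accepted radius, or $\mathbf 0$ if none is accepted.

\medskip
Both routines are built from known ideas. \textsc{Shrink} combines iterative soft thresholding \cite{DDD}, stages of growing length \cite{ANW}, and robust gradients; see \cite{ZZZW} for median-of-means gradients in sparse regression. \textsc{Balance} is a form of Blackwell's approachability strategy \cite{Bl} with an exponential potential \cite{CL} and a truncation in the manner of Catoni \cite{Ca}. Debiasing weights were constructed sequentially, for adaptively collected data, in \cite{DMST}. The property we need is that \textsc{Balance} controls the population residual, whereas the program of \cite{JM} constrains the sample residual.

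In the next two lemmas, $g$ is regular with constant $V$, and $L$ is large enough in terms of $c_0$ and $V$. The constant $C$ depends only on $c_0$, $V$ and $L$.

\begin{lemm}\label{shrink}
Suppose that $|\bv^*|_2\le c_0$, that $|\bv^*|_0\le m$ with $m\ge1$, and that $|\y-\A\bv^*|_2\le\nu\le V$. Put $b=a_m+\nu$. With probability at least $1-Cp^{-3}$,
\[
|\widehat\bv-\bv^*|_2\le Cb,\qquad |\widehat\bv|_0\le Cb^2/\lambda^2,\qquad
|\mathbf f\T(\widehat\bv-\bv^*)|\le Cb^2(|\mathbf f|_2+|\mathbf f|_\infty/\lambda)\ \text{ for all }\mathbf f .
\]
\end{lemm}

\begin{lemm}\label{balance}
Suppose that $\y=\y'+\y''$ with $|\y'|_\infty\le V\lambda$ and $|\y''|_2\le\gamma\le V$. With probability at least $1-Cp^{-3}$,
\[
|\bar\bv|_2\le2c_0\gamma+\lambda,\qquad |\A\bar\bv-\y|_\infty\le C\lambda .
\]
\end{lemm}

Neither routine needs to know $m$, $\nu$ or $\gamma$. The full procedure takes $O(np^4\log n)$ operations, because Step 5 makes $O(p^2)$ calls in dimension $O(p^2)$. The reduced procedure takes $O(np^2\log n)$ operations.

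\subsection{Asymptotic Properties}

Let $k\ge1$, $s\ge2$, $1\le d\le s$, $\gamma_3\ge0$ and $\gamma_4\ge\gamma_3^2$. The last inequality can always be arranged by increasing $\gamma_4$. Let $\mathcal P$ be the class of distributions of $(\x,Y)$ that satisfy \eqref{model} and the following conditions.
\begin{enumerate}
\item[(B1)] The eigenvalues of $\cG$ lie in $[c_0^{-1},c_0]$.
\item[(B2)] $\|\langle U,\phi\rangle\|_{L_4}\le c_0|U|_2$ for all $U\in\HH$, and $\|Y-\E Y\|_{L_4}\le\tau$.
\item[(B3)] $\|\cT\|\le\gamma_3$ and $\|\cK\|\le\gamma_4$.
\item[(B4)] $\bb$ has at most $k$ nonzero entries, and $\Om$ has at most $s$, with at most $d$ in each row.
\end{enumerate}
Condition (B1) is a quantitative form of identifiability, and (B2) replaces exponential tail bounds. Conditions (B3) and (B4) only index the class, since any distribution satisfying (B1) meets them for some values of the parameters. The errors may be heteroscedastic, as in \cite{WJZ}.

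\begin{theo}\label{upper}
The tuning constants, one for each fold, and constants $C_0$ and $C$ can be chosen in terms of $c_0$ alone so that the following holds. If $p\ge3$ and $C_0\log p\le n\le e^p$, then for every distribution in $\mathcal P$, with probability at least $1-C/p$:
\begin{itemize}
\item[(i)] $\|\widetilde\Om-\Om\|_\infty\le C\tau r_n$.
\item[(ii)] For every threshold $t\ge C\tau r_n$,
\[
\{(j,l):|\Omega_{jl}|>2t\}\subseteq\widehat\cS\subseteq\cS,\qquad
\|\widehat\Om-\Om\|_\infty\le2t,\qquad \|\widehat\Om-\Om\|_F\le2s^{1/2}t .
\]
In particular, $\widehat\cS=\cS$ if all nonzero entries of $\Om$ exceed $2t$ in absolute value.
\item[(iii)] $\|\check\Om-\Om\|_F\le C\tau(a_s+\gamma_3a_k)$.
\end{itemize}
Suppose that, in place of (B1) and (B3), the identity \eqref{identity} holds, the eigenvalues of $\Sig$ lie in $[c_0^{-1},c_0]$, and $\|\Om\|_F\le c_0\tau$. Then the reduced procedure satisfies (i) and (ii) with the last two terms of $r_n$ deleted.
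\end{theo}

The estimate $\widetilde\Om$ does not depend on $(k,s,d,\gamma_3,\gamma_4)$. The next theorem shows that knowing these parameters would not improve its rate.

\begin{theo}\label{lower}
Let $c_0$ exceed a suitable absolute constant, and fix $0<\varsigma<1/2$. There are $c>0$ and $p_0$, depending only on $\varsigma$, such that the following holds. If $p\ge p_0$, $n\ge\log p$ and $\min\{n,\max(k,s)\}\le p^\varsigma$, then every estimate $\Om^\dagger$ and every selected set $\cS^\dagger$ satisfy
\begin{itemize}
\item[(i)] $\sup_{\mathcal P}\pr(\|\Om^\dagger-\Om\|_\infty\ge c\tau r_n)\ge1/3$;
\item[(ii)] $\inf_{\mathcal P}\pr\big[\{(j,l):|\Omega_{jl}|>c\tau r_n\}\subseteq\cS^\dagger\subseteq\cS\big]\le2/3$.
\end{itemize}
Both statements remain true if $\mathcal P$ is restricted to uniformly sub-Gaussian covariates.
\end{theo}

If $p\ge n^3$, for instance, the dimension condition holds for all $k$ and $s$, including $k=p$.

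The skewness term shows how the main effects matter. It is at most $\lambda$ when $k\lambda\le1$, whatever the skewness. Once $k\lambda^2\ge1$, it equals $\min(\gamma_3,1)$ and no longer depends on the sample size. The kurtosis term behaves in the same way with $s$ in place of $k$. The two moment conditions therefore differ in importance because the interactions are assumed sparse and the main effects are not.

\subsection{Connections to PIE and the All-Pairs-LASSO}

Consider the setting of Proposition 1 and Theorem 1 of \cite{WJZ}, with a fixed law of the factors. Sub-Gaussianity of $\x$ gives the factors an eighth moment, and the tail condition on $Y$ bounds $\tau$. Unless the factors are two-valued, Proposition \ref{prop1} gives (B1)--(B3) with $\gamma_3=0$. Since $d\le s$ and $s\lambda\to0$, we have $r_n=O(\lambda)$ for every $k$.

The reduced procedure covers their setting for two-valued factors as well. Indeed, \eqref{identity} holds there, and $\var(Y)\ge2\tr(\Om\Sig\Om\Sig)$ bounds $\|\Om\|_F$. Thus, with $t$ a constant multiple of $\tau\lambda$, we obtain the selection, entrywise and Frobenius guarantees of their theorem with $\lambda$ in place of \eqref{old}. Irrepresentability is not used. For normal covariates and $\Om\ne\mathbf 0$ one has $\alpha\le1$, so the gain is a factor of at least $Mn^{1/4}$. The full procedure has the same rate for uniform and Laplace factors, which \cite{WJZ} examined by simulation and for which \eqref{identity} fails in general.

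The all-pairs regression has up to $s+k$ nonzero coefficients. Even if the linear theory \cite{JM,CG} carried over to it without loss, debiasing would give the entrywise bound $\lambda+(s+k)\lambda^2$. The rate $r_n$ is never of larger order and can be much smaller. For example, let the covariates be symmetric, with $s\lambda\le1$ and $k\lambda^2\ge1$. That bound then does not tend to zero, whereas $r_n=O(\lambda)$. In this example one could also absorb the main effects into the error. The misspecified LASSO theory of \cite{KC} then gives the Euclidean rate $s^{1/2}\lambda$, and debiasing under misspecification \cite{BG} assumes sparse rows of the inverse covariance of the regressors. Theorem \ref{upper} needs no such assumption.

\section{DISCUSSION}

We have determined how the accuracy of interaction estimation deteriorates as the third and fourth moments move away from their normal values. The results are theoretical. We have not optimized the constants or run numerical studies, and the full procedure is slower than PIE. It requires the bounds $c_0$ and $\tau$, and the selection threshold requires an upper bound on $r_n$.

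The lower bound also has a definite scope. It concerns large $p$ and classes with $\gamma_4\ge\gamma_3^2$, and some of its constructions use heteroscedastic errors. Theorem \ref{lower}(ii) concerns selecting all large entries without false positives; it does not give the threshold for exact recovery when every nonzero entry is known to be large. Narrower models, such as independent factors with independent normal errors, may admit faster rates.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Appendix A: Some Useful Lemmas}

\begin{lemm}\label{moments}
Assume \eqref{model} and (B2) with $\tau=1$. Then $\E\widehat\cG U=\cG U$, $\E W(U)=\cG(\theta-U)$, $\E\bS=\Sig$ and $\E(\bS\B\bS')=\Sig\B\Sig$. For unit vectors $U'\in\HH$ and $\mathbf a,\mathbf a'\in\mathbb R^p$,
\begin{gather*}
\|\langle U',\widehat\cG U\rangle\|_{L_2}\le C|U|_2,\qquad
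\|\langle U',W(U)\rangle\|_{L_2}\le C(1+|U|_2),\\
\|\mathbf a\T\bS\mathbf a'\|_{L_2}\le C,\qquad
\|\mathbf a\T\bS\B\bS'\mathbf a'\|_{L_2}\le C\|\B\|_F,
\end{gather*}
where $C$ depends only on $c_0$.
\end{lemm}

\begin{proof}
Let $\phi^{(1)}$ and $\phi^{(2)}$ be the values of $\phi$ at $\x_1$ and $\x_2$. For $U=(\mathbf b,\B)$ and $i=3,4$,
\[
2^{1/2}\langle\psi_i,U\rangle=\langle\phi^{(1)}-\phi^{(2)},U\rangle-2(\x_1-\x_2)\T\B\tilde\x_i .
\]
Given the first two observations, $\psi_3$ and $\psi_4$ are therefore independent with mean $2^{-1/2}(\phi^{(1)}-\phi^{(2)})$. This gives the first two expectations. The other two hold because $\bS$ and $\bS'$ are independent and unbiased for $\Sig$.

By Minkowski's inequality,
\[
\big\||\B\tilde\x|_2\big\|_{L_4}^2\le\sum_j\|\e_j\T\B\tilde\x\|_{L_4}^2\le c_0^2\|\B\|_F^2 .
\]
Conditioning on $\x_i$ now gives $\|\langle\psi_i,U\rangle\|_{L_4}\le C|U|_2$, and the first three bounds follow from the Cauchy--Schwarz inequality. For the fourth, condition on $\mathbf z=\x_3-\x_4$. The conditional second moment is at most $C|\B\mathbf z|_2^2(\mathbf z\T\mathbf a')^2$, which has mean at most $C\|\B\|_F^2$.
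\end{proof}

\begin{lemm}\label{mom}
Consider $n_b$ blocks of $h$ i.i.d.\ variables with variance at most $\sigma^2$. With probability at least $1-p^{-6}$, their median of means is within $2\sigma h^{-1/2}$ of the expectation.
\end{lemm}

\begin{proof}
By Chebyshev's inequality, each block mean violates the bound with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $\exp(-n_b/8)\le p^{-6}$.
\end{proof}

\subsection*{Appendix B: The Two Routines}

\begin{proof}[Proof of Lemma \ref{shrink}]
The number $\ell$ is at least one and of order $\lambda^{-2}$. Also $\ell_j\ge q^{j-1}\ell/2$ for $j\le T$, $q^T<1/\ell$, and $T\le C\log n\le Cp$. Batch $j$ is independent of $\bv_{j+1}$, and $|\bv_{j+1}|_2\le c_0$. For large $L$, Lemma \ref{mom} and a union bound show that, with probability at least $1-Cp^{-3}$,
\[
\bm\xi_j=c_0^{-1}(\A\bv_{j+1}-\y-\widehat g_j)\quad\text{satisfies}\quad|\bm\xi_j|_\infty\le t_j/2\quad\text{for all }j\le T .
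\]
We work on this event, which does not depend on $\bv^*$.

Suppose first that $m\lambda^2\le1$. The vector thresholded at stage $j$ is $\bv^*+\mathbf h_j+\bm\xi_j$, where
\[
\mathbf h_j=(\mathbf I-\A/c_0)(\bv_{j+1}-\bv^*)+(\y-\A\bv^*)/c_0 .
\]
The vector $\soft(\bv^*+\bm\xi_j,t_j)$ vanishes off the support of $\bv^*$ and is within $2m^{1/2}t_j$ of $\bv^*$. Soft thresholding and $\Pi$ are nonexpansive, and $\Pi\bv^*=\bv^*$. Hence
\[
|\bv_j-\bv^*|_2\le|\mathbf h_j|_2+2m^{1/2}t_j\le q|\bv_{j+1}-\bv^*|_2+\nu+2m^{1/2}t_j .
\]
Iterating shows that both $|\widehat\bv-\bv^*|_2$ and $|\mathbf h_1|_2$ are at most
\[
q^Tc_0+\frac{\nu}{1-q}+\frac{2Lm^{1/2}\lambda}{1-q^{1/2}}\le Cb .
\]
A coordinate outside the support of $\bv^*$ survives the last thresholding only if the same coordinate of $\mathbf h_1$ exceeds $t_1/2$ in absolute value. Thus $|\widehat\bv|_0\le m+4|\mathbf h_1|_2^2/t_1^2\le Cb^2/\lambda^2$. The Cauchy--Schwarz inequality gives $|\widehat\bv-\bv^*|_1\le Cb^2/\lambda$, which implies the third claim.

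If $m\lambda^2>1$, then $b\ge1$, and the first and third claims follow from $|\widehat\bv-\bv^*|_2\le2c_0$. For the second, repeat the argument above with $(\bv^*,m,\nu)$ replaced by $(\mathbf 0,1,|\y|_2)$. Since $|\y|_2\le c_0^2+V$, it gives $|\widehat\bv|_0\le C/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{balance}]
For every real $u$,
\begin{equation}\label{clip}
\exp\{\pm\clip(u)\}\le1\pm u+u^2 .
\end{equation}
With the plus sign this is standard for $|u|\le1$, and the right side is at least $3$ for $u>1$ and at least $1$ for $u<-1$. The minus sign follows by symmetry. Consequently,
\begin{equation}\label{cosh}
\cosh\{v+\clip(u)\}\le(1+u^2)\cosh v+u\sinh v .
\end{equation}

Let $\rho^*$ be the smallest number $2^j\lambda$, $j\ge0$, that is at least $c_0\gamma$. Then $\rho^*\le2c_0\gamma+\lambda\le L$. There are at most $C\log n\le Cp$ radii $\rho\le\rho^*$. For each of them, the coordinates of $g_i(\bv_i)$ have second moments at most $V_1^2$ given the past, where $V_1=V(2+2c_0V)$. Take $L\ge V_1^2+V+6$.

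We first show that $\rho^*$ is accepted. For this radius, put $\mathbf s=\sinh(\mathbf c_{i-1})$ and $\Phi_i=\sum_j\cosh(c_{ij})$. Then
\[
\mathbf s\T(\A\bv_i-\y)\le(\gamma-\rho^*/c_0)|\mathbf s|_2+V\lambda|\mathbf s|_1\le V\lambda\Phi_{i-1}.
\]
By \eqref{cosh}, the conditional mean of $\Phi_i$ is at most $\{1+(V_1^2+V)\lambda^2\}\Phi_{i-1}$. Since $\Phi_0\le p^2$ and $N\lambda^2\le\log p$, we get $\E\Phi_N\le p^{2+V_1^2+V}$. Rejection implies $\Phi_N\ge p^L/2$, so it has probability at most $2p^{-4}$.

We next show that acceptance certifies a small residual. Fix $\rho\le\rho^*$ and a coordinate $j$. By \eqref{clip} and successive conditioning,
\[
\E\exp\Big[\pm\Big\{c_{Nj}-\lambda\sum_{i=1}^N(\A\bv_i-\y)_j\Big\}\Big]\le\exp(N\lambda^2V_1^2)\le p^{V_1^2}.
\]
Markov's inequality and a union bound show that, with probability at least $1-Cp^{-3}$,
\[
|\mathbf c_N-\lambda N(\A\bar\bv-\y)|_\infty\le L\log p\qquad\text{for every radius }\rho\le\rho^* .
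\]
On the two events, the selected radius is at most $\rho^*$. Therefore $|\bar\bv|_2\le\rho^*$ and $|\A\bar\bv-\y|_\infty\le2L\log(p)/(\lambda N)\le C\lambda$.
\end{proof}

\subsection*{Appendix C: Proof of Proposition \ref{prop1}}

For $U=(\mathbf b,\B)$, put $\mathbf a=\Gam\T\mathbf b$ and $\A=\Gam\T\B\Gam$. Then $|\mathbf a|_2^2+\|\A\|_F^2$ lies between $c^{-2}|U|_2^2$ and $c^2|U|_2^2$, and
\[
\langle U,\phi\rangle=\sum_i\Big\{a_iZ_i+A_{ii}(Z_i^2-1)+2Z_i\sum_{j<i}A_{ij}Z_j\Big\}.
\]
Its variance is $\sum_i\var(a_iZ+A_{ii}Z^2)+4\sum_{j<i}A_{ij}^2$. The covariance matrix of $(Z,Z^2)$ is nonsingular unless $Z$ is two-valued. This gives the eigenvalue bounds.

For martingale differences $d_i$, the inequalities of Burkholder \cite{Bu} and Minkowski give $\|\sum d_i\|_{L_4}^2\le C\sum\|d_i\|_{L_4}^2$. Applying this to the outer sum and then to each inner sum proves the $L_4$ bound. This step uses only that the factors are independent and standardized, with bounded eighth moments.

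Finally, additivity of cumulants gives $\cT\mathbf b=(\E Z^3)\Gam\diag(a_i)\Gam\T$ and $\cK\B=(\E Z^4-3)\Gam\diag(A_{ii})\Gam\T$. The last two bounds follow from $\|\Gam\|^2\le c$. \qed

\subsection*{Appendix D: Proof of Theorem \ref{upper}}

Take $\tau=1$. We write $\lesssim$ for an inequality up to a constant depending only on $c_0$. By (B1) and \eqref{G}, $\|\cT\|\le c_0$ and $\|\cK\|\le2c_0^2$. We may therefore truncate $\gamma_3$ at $c_0$ and $\gamma_4$ at $2c_0^2$, which preserves $\gamma_3^2\le\gamma_4$. Since $\langle\theta,\cG\theta\rangle\le\var(Y)\le1$, we have $|\theta|_2\le c_0$. The diagonal blocks of $\cG$, including $\Sig$, have eigenvalues in $[c_0^{-1},c_0]$.

We analyze each fold conditionally on the earlier ones, on the event that all earlier calls succeeded. On that event the inputs to the scores have bounded Euclidean norms. By Lemma \ref{moments}, each score is then regular, with a constant determined by $c_0$ and the earlier tuning constants. The tuning constants can thus be fixed one fold at a time. There are $O(p^2)$ calls, so the total failure probability is $O(p^{-1})$.

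\medskip\noindent\emph{Steps 1 and 2.}
The first score has mean $\cG(U-\theta)$. Lemma \ref{shrink} with $\nu=0$ gives $|(\bar\bb,\bar\Om)-\theta|_2\lesssim a_k+a_s$. The scores of Step 2 have means
\[
\Sig(\mathbf b-\bb)+\cT^*(\bar\Om-\Om)\qquad\text{and}\qquad
2\Sig(\B-\Om)\Sig+\cK(\B-\Om)+\cT(\bar\bb-\bb).
\]
Lemma \ref{shrink} applies to both with $\nu\lesssim\gamma_3(a_k+a_s)$. Put
\[
\Delta=\theta-\check\theta,\qquad b_1=a_k+\gamma_3a_s,\qquad b_2=a_s+\gamma_3a_k .
\]
For $i=1,2$ and every $F\in\HH$, we obtain
\begin{equation}\label{pilot}
|\Delta_i|_2\lesssim b_i,\qquad
|\langle F_i,\Delta_i\rangle|\lesssim b_i^2(|F_i|_2+|F_i|_\infty/\lambda),\qquad
|\check\Om|_1\lesssim\lambda^{-1}.
\end{equation}
The last bound holds because $|\check\Om|_2\le c_0$ and $|\check\Om|_0\lesssim\lambda^{-2}$. The first bound proves (iii).

Write $f_\gamma(b)=b\min(\gamma,b)$. Then $f_\gamma(b+b')\le4f_\gamma(b)+4b'^2$, and $\gamma b^2\lesssim f_\gamma(b)$ for bounded $\gamma$ and $b$. In particular, $\gamma_3^2a_s^2\le\gamma_4a_s^2\lesssim f_{\gamma_4}(a_s)$ and $\gamma_3^2a_k^2\lesssim f_{\gamma_3}(a_k)$. Hence
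\begin{equation}\label{fbound}
f_{\gamma_3}(b_1)+f_{\gamma_4}(b_2)\lesssim f_{\gamma_3}(a_k)+f_{\gamma_4}(a_s)\le r_n .
\end{equation}

\medskip\noindent\emph{Step 3.}
Put $\dl_l=\Sig\m_l-\e_l$. Lemma \ref{balance} with $\y''=\e_l$ gives
\[
|\m_l|_2\lesssim1,\qquad|\dl_l|_2\lesssim1,\qquad|\dl_l|_\infty\lesssim\lambda .
\]
The Cauchy--Schwarz inequality in each row gives $|\Om\dl_l|_2^2\le d|\dl_l|_\infty^2\|\Om\|_F^2$. Also $|\Om\dl_l|_2\lesssim1$, and the absolute entries of $\Om$ sum to at most $s^{1/2}c_0$. Therefore
\begin{equation}\label{quad}
|\Om\dl_l|_2\lesssim a_d,\qquad|\dl_j\T\Om\dl_l|\lesssim\min(a_d,s^{1/2}\lambda^2).
\end{equation}

\medskip\noindent\emph{Step 4.}
By \eqref{G}, the matrix in braces has mean $\Sig\Om\Sig+(\cT\Delta_1+\cK\Delta_2)/2$. The score therefore has mean $\Sig(\bv-\Om\e_l)-\bm\zeta_l$, where
\[
\bm\zeta_l=\Sig\Om\dl_l+(\cT\Delta_1+\cK\Delta_2)\m_l/2,\qquad
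|\bm\zeta_l|_2\lesssim a_d+\gamma_3b_1+\gamma_4b_2 .
\]
Apply Lemma \ref{shrink} with $\bv^*=\Om\e_l$, $m=d$ and $\mathbf f=\dl_j$. Together with \eqref{fbound}, it gives, for all $j$ and $l$,
\begin{equation}\label{row}
|\dl_j\T(\Om\e_l-\w_l)|\lesssim a_d^2+\gamma_3^2b_1^2+\gamma_4^2b_2^2\lesssim r_n .
\end{equation}

\medskip\noindent\emph{Step 5.}
Fix $j\le l$ and define
\[
D=\big(\mathbf 0,\ \sym(\dl_j\e_l\T+\e_j\dl_l\T+\dl_j\dl_l\T)\big),\qquad F^i=\cG R^i-E_{jl}-D .
\]
Then $|D|_\infty\lesssim\lambda$ and $F^i=F^{i-1}+\cG U^i$. Since $2\Sig R^0_2\Sig=\sym\{(\e_j+\dl_j)(\e_l+\dl_l)\T\}$, we have $F^0=(\cT^*R^0_2,\cK R^0_2)$. Thus $|F^0_1|_2\lesssim\gamma_3$ and $|F^0_2|_2\lesssim\gamma_4$. In call $i$, the vector $\y$ of Lemma \ref{balance} is $-P_i(D+F^{i-1})$, and the residual at the output is $P_i(D+F^i)$.

In the first call, take $\y'=\mathbf 0$ and $\y''=-F^0_1$. The lemma gives $|U^1|_2\lesssim\gamma_3+\lambda$, and
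\[
|F^1_1|_\infty\lesssim\lambda,\qquad|F^1_1|_2\lesssim\gamma_3+\lambda,\qquad
|F^1_2|_2\lesssim\gamma_4+\gamma_3(\gamma_3+\lambda)\lesssim\gamma_4+\lambda .
\]
In the second call, take $\y'=-D_2$ and $\y''=-F^1_2$. Then $|U^2|_2\lesssim\gamma_4+\lambda$, and
\[
|F^2_2|_\infty\lesssim\lambda,\qquad|F^2_2|_2\lesssim\gamma_4+\lambda,\qquad
|F^2_1-F^1_1|_2=|\cT^*U^2_2|_2\lesssim\gamma_3\gamma_4+\lambda .
\]
In the third call, take $\y'=-D-(F^1_1,F^2_2)$ and $\y''=-(F^2_1-F^1_1,\mathbf 0)$. Then $|U^3|_2\lesssim\gamma_3\gamma_4+\lambda$. Since $\gamma_3\gamma_4\lesssim\min(\gamma_3,\gamma_4)$, we conclude that
\[
|F^3|_\infty\lesssim\lambda,\qquad|F^3_1|_2\lesssim\gamma_3+\lambda,\qquad|F^3_2|_2\lesssim\gamma_4+\lambda .
\]
For each component, use the smaller of the Cauchy--Schwarz bound and the second bound in \eqref{pilot}. By \eqref{fbound},
\begin{equation}\label{nonnormal}
|\langle F^3,\Delta\rangle|\lesssim b_1\min(\gamma_3+\lambda,b_1)+b_2\min(\gamma_4+\lambda,b_2)\lesssim r_n .
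\end{equation}

\medskip\noindent\emph{Step 6.}
The conditional mean of $\langle R^3,W(\check\theta)\rangle$ is $\langle E_{jl}+D+F^3,\Delta\rangle$. Expanding $\langle D,\Delta\rangle$, we find that the conditional mean of \eqref{final} is
\[
\Omega_{jl}+\langle F^3,\Delta\rangle+\dl_j\T(\Om\e_l-\w_l)+\dl_l\T(\Om\e_j-\w_j)+\dl_j\T\Om\dl_l-\dl_j\T\check\Om\dl_l .
\]
By \eqref{pilot}, the last term is $O(\lambda^2|\check\Om|_1)=O(\lambda)$. The other error terms are $O(r_n)$ by \eqref{quad}, \eqref{row} and \eqref{nonnormal}. By Lemma \ref{moments}, \eqref{final} has bounded conditional variance. Lemma \ref{mom} then shows that $\widetilde\Omega_{jl}$ is within $O(\lambda)$ of this mean, for all pairs at once, with probability at least $1-p^{-4}$. This proves (i).

On the event in (i), every entry of $\widetilde\Om$ is within $t$ of its target. A zero entry is therefore never selected, and an unselected entry has true size at most $2t$. The error of $\widehat\Om$ vanishes off $\cS$ and is at most $2t$ on $\cS$. This proves (ii).

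For the reduced procedure, $\Delta=\theta$ and $F^3=F^0$, and \eqref{identity} means $\cT\bb+\cK\Om=\mathbf 0$. Hence $\bm\zeta_l=\Sig\Om\dl_l$ and $\langle F^0,\theta\rangle=\langle R^0_2,\cT\bb+\cK\Om\rangle=0$. Steps 3, 4 and 6 then use only (B2), (B4), the eigenvalues of $\Sig$ and the bound on $\|\Om\|_F$. They give an error of order $\lambda+a_d^2+\min(a_d,s^{1/2}\lambda^2)$. \qed

\subsection*{Appendix E: Proof of Theorem \ref{lower}}

For each term of \eqref{rate} we construct a distribution with $\Om=\mathbf 0$ and a mixture of alternatives that cannot be distinguished from it. The device of hiding many weak correlations and weak coefficients at the same random locations comes from \cite{RSZZ,CG}. In this proof $C$ and $C_1$ are absolute constants, $\epsilon>0$ is small in terms of $\varsigma$, and $\mu=\epsilon\lambda$.

\medskip\noindent\emph{The constructions.}
Let $O=(X_1,\ldots,X_{m+2})$ have i.i.d.\ symmetric entries whose squares equal $1/2$ with probability $8/9$ and $5$ with probability $1/9$. Their first four moments are those of a standard normal variable. Let $Z_1,\ldots,Z_m$ be standard normal and let $\eta$ have density $f_0(y)=e^{-|y|}/2$, with all these variables independent. Put
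\[
H_i=\nu_i+Z_i,\qquad Y=Q(H)-\omega X_1X_2+\eta,
\]
where $m$, $\nu_i$, $Q$ and $\omega$ are given by one row of the following table.
\[
\begin{array}{c|c|c|c|c}
 & m & \nu_i & Q(H) & \omega\\ \hline
\text{(a)} & 1 & 0 & \mu X_2H_1 & 0\\
\text{(b)} & \lfloor\min(d,\lambda^{-2})/4\rfloor & \mu X_1 & \mu X_2\sum_iH_i & m\mu^2\\
\text{(c)} & 2h & \mu X_1\ (i\le h),\ \ \mu X_2\ (i>h) & \mu d_0^{-1/2}\sum_{(i,i')\in\mathcal E}H_iH_{i'} & hd_0^{1/2}\mu^3\\
\text{(d)} & \lfloor\min(k,\lambda^{-2})\rfloor & \varrho_3X_1X_2 & \mu\sum_iH_i & m\mu\varrho_3\\
\text{(e)} & \lfloor\min(s,\lambda^{-2})/4\rfloor & \varrho_4X_1X_2/X_{i+2} & \mu\sum_iX_{i+2}H_i & m\mu\varrho_4
\end{array}
\]
Here
\[
\varrho_j=\epsilon\min(\lambda,\gamma_jm^{-1/2}),\qquad h=\lfloor\lambda^{-2}\rfloor,\qquad
d_0=\lfloor\min(d,s\lambda^2,\lambda^{-2})/4\rfloor,
\]
and $\mathcal E$ is the edge set of a $d_0$-regular bipartite graph between $\{1,\ldots,h\}$ and $\{h+1,\ldots,2h\}$.

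The rows correspond, in order, to the five terms of \eqref{rate}. We discard a row if its $m$, or its $d_0$ in row (c), is zero. The corresponding term is then at most $4\lambda$ and is covered by row (a). In every remaining row,
\[
\E\{Q(H)\mid O\}=\omega X_1X_2,\qquad|\nu_i|\le8\mu,\qquad m\mu^2\le2\epsilon^2,\qquad m\le2p^\varsigma .
\]

For large $p$, the indices $m+3,\ldots,p$ contain $m$ disjoint groups of a common size $w\ge p/(2m)$. Let $\pi$ select one index $\pi(i)$ from each group. Under $P_\pi$, set $X_{\pi(i)}=H_i$ and let the unassigned covariates be independent standard normal. Under $P_0$, let $(O,Y)$ have the same law as under $P_\pi$, and let $X_{m+3},\ldots,X_p$ be i.i.d.\ standard normal and independent of $(O,Y)$.

\medskip\noindent\emph{Membership in $\mathcal P$.}
Under $P_0$ we have $\E(Y\mid\x)=\E(Y\mid O)=0$, so $\theta=0$. Under $P_\pi$ we have $\E\x=\mathbf 0$, and \eqref{model} holds with $|\theta|_2\le C\epsilon$. In the five rows, $\Om$ has at most $2$, $2m+2$, $2hd_0+2$, $2$ and $2m+2$ nonzero entries. Its rows have at most $1$, $m+1$, $d_0$, $1$ and $1$ nonzero entries. Only (d) has main effects, and it has $m\le k$ of them. Thus (B4) holds.

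Under $P_\pi$, write $\x=\mathbf z+\bm\xi$ with $\bm\xi=\sum_i\nu_i\e_{\pi(i)}$. The vector $\mathbf z$ has the law of the covariates under $P_0$. Its covariance operator is $\cG_0(\mathbf b,\B)=(\mathbf b,2\B)$, and its third and fourth cumulants vanish. By Appendix C, it satisfies the $L_4$ bound in (B2) with an absolute constant.

Put $\kappa=m^{1/2}\max_i\|\nu_i\|_{L_\infty}$, so that $|\bm\xi|_2\le\kappa\le12\epsilon$. In particular, $\x$ is uniformly sub-Gaussian. Moreover,
\[
\|\mathbf z\T\B\bm\xi\|_{L_4}\le\kappa m^{-1/2}\sum_i\|\mathbf z\T\B\e_{\pi(i)}\|_{L_4}\le C\kappa\|\B\|_F .
\]
Hence $\mathbf b\T\x+\x\T\B\x$ and $\mathbf b\T\mathbf z+\mathbf z\T\B\mathbf z$ differ by at most $C\kappa|(\mathbf b,\B)|_2$ in $L_4$. It follows that $\|\cG-\cG_0\|\le C\kappa$, and \eqref{G} gives $\|\cT\|+\|\cK\|\le C\kappa$. For small $\epsilon$, conditions (B1) and (B2) hold with absolute constants in place of $c_0$ and $\tau$. Multiplying $Y$ by $\tau/C$ gives the prescribed $\tau$; we suppress this factor until the end.

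It remains to verify (B3) under $P_\pi$.
\begin{itemize}
\item In (a)--(c), $\x$ is a linear function of $\mathbf z$, so $\cT=0$ and $\cK=0$.
\item In (e), $\x$ is an odd function of the symmetric vector $\mathbf z$, so $\cT=0$. Also $\|\cK\|\le C\kappa\le C\epsilon\gamma_4\le\gamma_4$.
\item In (d), $\|\cT\|\le C\kappa\le C\epsilon\gamma_3\le\gamma_3$. By additivity, the fourth cumulant of $\x$ is that of $(X_1,X_2,m^{1/2}\varrho_3X_1X_2)$, placed in three orthonormal directions. Its entries that do not involve the third variable vanish. So do those that involve it exactly once, as one sees by changing the signs of both $X_1$ and $X_2$. The remaining entries are $O(m\varrho_3^2)$. Thus $\|\cK\|\le C\epsilon^2\gamma_3^2\le\gamma_4$.
\end{itemize}

\medskip\noindent\emph{The likelihood ratio.}
Let $\varphi$ denote the standard normal density in any dimension, and let $f$ denote conditional densities under the joint law of $(O,H,Y)$. For one observation,
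\[
L_\pi=dP_\pi/dP_0=f(\x_\pi\mid O,Y)/\varphi(\x_\pi).
\]
Fix $\pi$ and $\pi'$, and let $J=\{i:\pi(i)=\pi'(i)\}$. The indices $\pi(i)$ and $\pi'(i)$, $i\notin J$, are all distinct, so the corresponding covariates can be integrated out separately. Bayes' formula and the identity
$\varphi(\mathbf t-\bm\nu)^2/\varphi(\mathbf t)=e^{|\bm\nu|_2^2}\varphi(\mathbf t-2\bm\nu)$ give
\begin{equation}\label{lr}
\E_0(L_\pi L_{\pi'})=\E\left[e^{|\bm\nu_J|_2^2}\int\varphi(\mathbf t-2\bm\nu_J)
\int\frac{f(y\mid O,H_J=\mathbf t)^2}{f(y\mid O)}\,dy\,d\mathbf t\right].
\end{equation}
Direct integration, followed by the inequality of weighted arithmetic and geometric means, gives
\[
\int\frac{f_0(y-u)^2}{f_0(y)}\,dy=\tfrac23e^{|u|}+\tfrac13e^{-2|u|}\le\cosh(2u).
\]
The two densities of $y$ in \eqref{lr} are averages, over $H$ given $O$, of translates of $f_0$. The translations differ by $Q(\mathbf t,H_{J^c})-Q(H)$. Since $(\E A)^2/\E A'\le\E(A^2/A')$ for positive random variables $A$ and $A'$,
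\[
\E_0(L_\pi L_{\pi'})\le e^{64\mu^2|J|}\,\E\cosh(2\Xi),\qquad\Xi=Q(H')-Q(H).
\]
Here $H_i'=H_i$ for $i\notin J$, and $H'_i=2\nu_i+Z'_i$ for $i\in J$, with new independent standard normal variables $Z_i'$.

We claim that $\sigma^2=\E(\Xi^2\mid O)\le C\mu^2|J|$. In all rows except (c), $\Xi=\mu\sum_{i\in J}q_i(\nu_i+Z'_i-Z_i)$, where $q_i$ is a function of $O$ with $q_i^2\le5$. Hence $\sigma^2\le5\mu^2|J|(2+\kappa^2)$.

In (c), only the edges that meet $J$ contribute to $\Xi$, and there are at most $d_0|J|$ of them. Given $O$, the two halves of $H$ are independent, with second moment matrices bounded by $(1+4\kappa^2)\mathbf I$. The same holds for $H'$. The sum of $H_iH_{i'}$ over these edges, and likewise the sum of $H'_iH'_{i'}$, therefore has conditional second moment at most $(1+4\kappa^2)^2d_0|J|$. This proves the claim.

Given $O$, the variable $\Xi$ is a polynomial of degree at most two in normal variables. Gaussian hypercontractivity \cite[Chapter 5]{Ja} bounds its conditional $L_r$ norm by $(r-1)\sigma$ for $r\ge2$. Since $\sigma\le C\epsilon$,
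\[
\E\{\cosh(2\Xi)\mid O\}\le1+\sum_{i\ge1}\frac{(4i\sigma)^{2i}}{(2i)!}\le\sum_{i\ge0}(2e\sigma)^{2i}\le1+8e^2\sigma^2 .
\]
We conclude that $\E_0(L_\pi L_{\pi'})\le\exp(C_1\mu^2|J|)$.

\medskip\noindent\emph{Conclusion.}
Let $\bar P$ be the uniform mixture of the product measures $P_\pi^n$. For independent uniform $\pi$ and $\pi'$, the overlap $|J|$ is binomial with parameters $m$ and $1/w$. Since $n\mu^2=\epsilon^2\log p$,
\[
1+\chi^2(\bar P,P_0^n)\le\E\,p^{C_1\epsilon^2|J|}\le(1+p^{C_1\epsilon^2}/w)^m\le\exp(8p^{2\varsigma-1+C_1\epsilon^2}).
\]
Choose $\epsilon$ so that also $C_1\epsilon^2\le(1-2\varsigma)/2$. For $p\ge p_0$, the total variation distance between $\bar P$ and $P_0^n$ is then at most $1/3$. Every test between them has an error probability of at least $1/3$ under one of the two.

Under $P_\pi$, the norm $\|\Om\|_\infty$ does not depend on $\pi$. It equals $\mu/2$ in (a) and is at least $\omega/2$ in the other rows. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, the values of $\omega$ in (b)--(e) are at least $\epsilon^3/8$ times
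\[
a_d^2,\qquad\min(a_d,s^{1/2}\lambda^2),\qquad a_k\min(\gamma_3,a_k),\qquad a_s\min(\gamma_4,a_s),
\]
respectively. Choose the row with the largest $\|\Om\|_\infty$ and restore the scale of $Y$. Then $\|\Om\|_\infty\ge2c\tau r_n$ under every $P_\pi$, for some $c>0$ depending only on $\varsigma$, while $\Om=\mathbf 0$ under $P_0$. The test that rejects when $\|\Om^\dagger\|_\infty\ge c\tau r_n$ yields (i). The test that rejects when $\cS^\dagger$ is nonempty yields (ii). \qed

\end{document}
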